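# Contrarianism in Informational Herding: A Short Proof by Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smith and Sørensen (2005) showed that efficient behaviour in the two-state herding model is contrarian when the log-likelihood ratio of signals has a strictly log-concave density. I give a short proof that never differentiates the planner's objective and invokes no comparative statics theorem. It assumes a log-concave density and a discount factor in $(0,1)$, and compares optimal rules with the same action order at two public beliefs outside the cascade sets. (*i*) With two actions, the posterior threshold strictly rises with the public belief. (*ii*) With finitely many actions, no threshold falls and at least one rises. A threshold stays put exactly when, at both beliefs, its two adjacent actions lead into a common cascade set.

## 1 INTRODUCTION

In the herding model of Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992), privately informed people act in turn and watch what their predecessors do. Each action informs everyone who comes later, and a selfish individual ignores this benefit.

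Smith and Sørensen (2005) (SS) ask what a discounting planner would have these people do. Their main result is *contrarianism*: as public opinion shifts towards one state, an individual must be more convinced of that state before taking the action that signals it. They state this for two actions in their Proposition 2, and for more in their Proposition 3.

**Earlier Proofs.** For two actions, SS show that the value function is differentiable at continuation beliefs, derive a first order condition, and integrate a single crossing inequality along the path of optimizers. For more actions, they assume a twice continuously differentiable value function and a negative definite Hessian, and then sign the inverse Hessian.

The closest earlier work is the published version, Smith, Sørensen, and Tian (2021). It replaces the smoothness assumptions by monotone methods. It computes the derivative of the Bellman maximand in the thresholds, deduces supermodularity, and adapts the argument of Quah and Strulovici (2009). Its strict conclusion is for actions taken in their natural order.[^1] Tian (2022) shows for general coarse decision problems that optimal cutoffs rise when the prior shifts up. Lyu, Suen, and Zhang (2024) obtain a related result for smooth value functions.

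**Splicing.** The Bellman maximand is awkward because moving a threshold also moves two continuation beliefs. I remove this link. The planner chooses the thresholds and, *separately*, a tangent to the value function for each action. The payoff is then a piecewise affine function of the private posterior, and the public belief affects only the distribution of that posterior.

Two observations now drive the proof. First, supermodularity holds posterior by posterior, because a nearer tangent is a higher one. Second, an optimal plan beats any lower plan on every upper tail of posteriors, since otherwise the planner could splice the two. No derivative formula, integration along a path, or matrix algebra is needed, and one argument covers any number of actions.

The argument proves Proposition 2 of SS in full. It also proves that the threshold vector in their Proposition 3 increases, without their smoothness and Hessian assumptions, and it determines exactly which coordinates rise strictly. At least one always does.

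Section 2 sets up the planner's problem and proves the facts about it that I need. Section 3 proves contrarianism, and section 4 concludes. The appendix, which the proof does not use, exhibits a threshold that stays constant.

[^1]: This account of the published proof is from memory. Nothing below relies on it.

## 2 THE PLANNER'S PROBLEM

### 2.1 The Herding Model

**Information.** The state is $H$ or $L$, and a belief is the chance of $H$. Private signals are i.i.d. given the state. Let $\Lambda\in\mathbb R$ be the log-likelihood ratio of a signal. I maintain the following weakening of assumption A-2 of SS.

**LC** *When the states are equally likely, $\Lambda$ has a log-concave density $\phi$.*

We may take $\phi$ positive on an open interval $I$, bounded or not, and zero elsewhere. Write $\lambda(\rho)=\log(\rho/(1-\rho))$. At *public belief* $\pi\in(0,1)$, the private *posterior* $\rho$ obeys $\lambda(\rho)=\lambda(\pi)+\Lambda$. Its density $g_\pi$ is positive exactly on the open interval
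$$S(\pi)=\{\rho:\lambda(\rho)-\lambda(\pi)\in I\}.$$
Let $E_\pi$ denote expectation at public belief $\pi$.

**Payoffs.** There are finitely many actions. Their expected payoffs $u_a(\rho)$ are distinct affine functions. The planner's discount factor is $\delta\in(0,1)$, and $v(\pi)$ is the supremum of average discounted payoffs over all strategies. Each strategy has a payoff affine in $\pi$, with uniformly bounded slope. So $v$ is convex and continuous, and $v\ge u_a$ for all $a$.

A *rule* maps the signal, or equivalently the posterior, to a possibly random action. Rules that agree almost surely are identified. Action $a$ is *active* if its chance $\psi_a$ is positive, and it then leads to the *continuation belief* $q_a=E_\pi[\rho\mid a]$. A rule is *optimal* if it attains the supremum in the Bellman equation
$$v(\pi)=\sup_{\text{rules}}\ \sum_{a\text{ active}}\psi_a\,[(1-\delta)u_a(q_a)+\delta v(q_a)].\tag{1}$$

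**Lemma 1 (Likelihood Ratio)** *Let $\pi<\pi'$. The ratio $h=g_{\pi'}/g_\pi\in[0,\infty]$ is nondecreasing on $S(\pi)\cup S(\pi')$, and strictly increasing on $S(\pi)\cap S(\pi')$.*

*Proof:* In state $L$, the density of $\Lambda$ is $\phi_L(\Lambda)=2\phi(\Lambda)/(1+e^\Lambda)$, which is strictly log-concave on $I$. Bayes' rule gives
$$(1-\rho)g_\pi(\rho)=(1-\pi)\,\phi_L(\lambda(\rho)-\lambda(\pi))\,\lambda'(\rho).$$
So $h$ is a constant times $\phi_L(t-\lambda(\pi'))/\phi_L(t-\lambda(\pi))$, where $t=\lambda(\rho)$. This strictly increases on the intersection. In log odds, $S(\pi')$ is a rightward translate of $S(\pi)$, so $h=0$ on the remaining part to the left and $h=\infty$ on the remaining part to the right. □

### 2.2 Plans and Index Rules

Fix one tangent (supporting line) $\tau_q$ to $v$ at each $q\in(0,1)$. If $q<r$, the affine function $\tau_r-\tau_q$ is nonpositive at $q$ and nonnegative at $r$. Hence, for $q\le r$,
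$$\tau_r-\tau_q\ \text{ is nondecreasing, is }\le0\text{ on }[0,q],\text{ and is }\ge 0\text{ on }[r,1].\tag{2}$$

A *plan* is a rule together with an affine function $\ell_a\le v$ for each action, called its *line*. The *index* of $a$ is $w_a=(1-\delta)u_a+\delta\ell_a$. The plan's *payoff* $F$ is the index of the chosen action, evaluated at $\rho$. As indices are affine, (1) gives
$$E_\pi F=\sum_{a\text{ active}}\psi_a w_a(q_a)\le v(\pi).\tag{3}$$
Equality holds iff the rule is optimal and $\ell_a(q_a)=v(q_a)$ for each active $a$. In that case, call the plan *optimal*. Any optimal rule becomes an optimal plan if active actions get the lines $\tau_{q_a}$, whatever lines the inactive ones get.

An *interval rule* with *action order* $1,\dots,n$ (after relabelling) has these $n$ active actions, and takes action $k$ on the cell $(y_{k-1},y_k]$, where $0=y_0<y_1<\dots<y_n=1$. Its *thresholds* $y=(y_1,\dots,y_{n-1})$ and its continuation beliefs lie in $S(\pi)$.

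**Lemma 2 (Index Rule)** *An optimal rule exists. Any optimal plan almost surely takes an action with the highest index, and its active actions have distinct indices. So it uses an interval rule, and $w_k(y_k)=w_{k+1}(y_k)$ at each threshold.*

*Proof:* In any plan, switch to the action with the highest index, breaking ties by a fixed ranking. This yields an interval rule. It strictly raises $E_\pi F$, unless the plan already chose a highest index almost surely. Applied to plans with lines $\tau_{q_a}$, the switch shows that interval rules suffice in (1). With empty cells allowed, they form finitely many compact families. The maximand is continuous in the thresholds and in $\pi$, since signals have no atoms. So the supremum is attained.

Suppose that active actions $a\ne b$ have the same index in an optimal plan. Cut the event that one of them is taken into a low-$\rho$ part and a high-$\rho$ part, with mean posteriors $r<r'$. Giving either part to $a$ and the other to $b$ leaves $F$ unchanged. By the equality case of (3), both $\ell_a$ and $\ell_b$ agree with $v$ at $r$ and $r'$. Then $\ell_a=\ell_b$, and so $u_a=u_b$, a contradiction. □

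### 2.3 Cascade Sets

The *cascade set* of action $b$ is $J_b=\{q:v(q)=u_b(q)\}$. It is a closed interval, possibly empty, because $v-u_b$ is convex and nonnegative. Let $M$ be the set of beliefs in $(0,1)$ outside all cascade sets. If an optimal rule at $q$ has a single active action $b$, then $q\in J_b$ by (1). So at least two actions are active on $M$.

**Lemma 3 (Cascade Sets)**

*(a) If $v$ is affine on a nondegenerate interval $K$, then $K$ lies in a cascade set.*

*(b) If $q\in J_b\cap(0,1)$, then $u_b=\max_a u_a$ on $S(q)$.*

*(c) Each $S(\pi)$ meets $J_b$ for at most one action $b$.*

*Proof:* (a) Take an optimal plan at an interior point $q$ of $K$. Freeze its lines and its map from signals to actions, and vary the public belief $p$. The expected payoff
$$\sum_a\big[\,p\Pr(a\mid H)\,w_a(1)+(1-p)\Pr(a\mid L)\,w_a(0)\,\big]$$
is affine in $p$, is at most $v$, and equals $v$ at $q$. So it equals $v$ on $K$, and the plan stays optimal. If it had a threshold, that posterior would move with $p$. By Lemma 2, two distinct affine indices would then agree on an interval. Hence only one action $b$ is active, and $v(q)=u_b(q)$. Since $v-u_b$ is affine and nonnegative on $K$, it vanishes there.

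(b) The plan that always takes $b$, with every line equal to $u_b$, is optimal at $q$. By Lemma 2, $b$ has the highest index, and thus the highest payoff, on $S(q)$.

(c) Suppose that $q\in J_b$ and $r\in J_c$ both lie in $S(\pi)$. The open intervals $S(q)$ and $S(r)$ both contain the belief with log odds $\lambda(q)+\lambda(r)-\lambda(\pi)$. By (b), $u_b=u_c$ near that belief, so $b=c$. □

Call the threshold $y_k$ of an optimal rule *idle* if $q_k$ and $q_{k+1}$ lie in the same cascade set $J_b$. We may then use the lines $\ell_k=\ell_{k+1}=u_b$ in Lemma 2. Therefore
$$\text{an idle threshold }y_k\text{ is the unique solution of }u_k(\rho)=u_{k+1}(\rho).\tag{4}$$

## 3 THE CONTRARIAN COMPARATIVE STATIC

### 3.1 Comparing Two Public Beliefs

**Proposition 1 (Contrarianism)** *Assume LC and $0<\delta<1$. Take any optimal rules at beliefs $\pi<\pi'$ in $M$ that have the same action order $1,\dots,n$. Let $y$ and $y'$ be their thresholds.*

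*(a) For each $k$, we have $y_k\le y_k'$, with equality iff both $y_k$ and $y_k'$ are idle.*

*(b) At least one inequality is strict. In particular, $y_1<y_1'$ when $n=2$.*

*Proof:* A *chain* is a strictly increasing vector
$$z=(q_1,y_1,q_2,\dots,y_{n-1},q_n)$$
with entries in $(0,1)$. It defines a plan that takes action $k$ on $(y_{k-1},y_k]$ with line $\tau_{q_k}$. The payoff is
$$F_z(\rho)=(1-\delta)u_k(\rho)+\delta\tau_{q_k}(\rho)\qquad\text{for }y_{k-1}<\rho\le y_k.$$
In a general chain, the points $q_k$ need not be conditional means. The *chain of an optimal rule* lists its continuation beliefs and thresholds, and defines an optimal plan. The coordinatewise maximum $z\vee z'$ and minimum $z\wedge z'$ of two chains are again chains.

**Step 1 (Exchange)** *Any two chains obey $F_{z\vee z'}+F_{z\wedge z'}\ge F_z+F_{z'}$ at every $\rho$.*

*Proof:* Say that $z$ takes action $i$ at $\rho$ and $z'$ takes $j$, where $i\le j$ without loss of generality. Then $z\vee z'$ takes $i$, and $z\wedge z'$ takes $j$. If $i=j$, the two sides have the same terms. If $i<j$, then $q_i'<\rho<q_j$. So replacing $q_i$ by $\max(q_i,q_i')$ can only move this tangency point towards $\rho$, without passing it. The same holds for replacing $q_j'$ by $\min(q_j,q_j')$. By (2), $F_{z\vee z'}(\rho)\ge F_z(\rho)$ and $F_{z\wedge z'}(\rho)\ge F_{z'}(\rho)$. □

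**Step 2 (Splicing)** *If $z$ is the chain of an optimal rule at $\pi$, then $E_{\pi'}F_z\ge E_{\pi'}F_{\tilde z}$ for every chain $\tilde z\le z$.*

*Proof:* Put $D=F_z-F_{\tilde z}$ and $T(s)=\int_s^1Dg_\pi\,d\rho$. I claim that $T\ge0$ on $[0,1]$.

First let $\tilde y_k\le s\le y_k$ for some $k\in\{0,\dots,n\}$. Follow $z$ for $\rho\le s$, and $\tilde z$ for $\rho>s$. The first piece uses only actions up to $k$, and the second only actions after $k$. So no action needs two lines, and the splice is a plan. It earns $v(\pi)-T(s)$, and (3) gives $T(s)\ge0$.

Any other $s$ lies in some interval $(y_{k-1},\tilde y_k)$. On it both chains take action $k$, so $D=\delta(\tau_{q_k}-\tau_{\tilde q_k})$ is nondecreasing there by (2). If $D(s)\ge0$, then $T(s)\ge T(\tilde y_k)\ge0$. If $D(s)<0$, then $T(s)\ge T(y_{k-1})\ge0$. This proves the claim.

By Lemma 1, each set $\{h>t\}\cap S(\pi)$ is an upper tail of $S(\pi)$. So by the claim and Fubini's theorem,
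$$\int_{S(\pi)}Dg_{\pi'}\,d\rho=\int_0^\infty\Big(\int_{\{h>t\}\cap S(\pi)}Dg_\pi\,d\rho\Big)dt\ \ge 0 .$$
Any remaining mass of $g_{\pi'}$ lies above $S(\pi)$, and hence above $q_n$. There $D=\delta(\tau_{q_n}-\tau_{\tilde q_n})\ge0$ by (2). □

From now on, let $z$ and $z'$ be the chains of the two given rules.

**Step 3 (Higher Continuation Beliefs)** *The thresholds $y\vee y'$ are optimal at $\pi'$, and their continuation beliefs $r_k$ obey $r_k>q_k$ for all $k$.*

*Proof:* Steps 1 and 2 give
$$E_{\pi'}F_{z\vee z'}-v(\pi')=E_{\pi'}[F_{z\vee z'}-F_{z'}]\ \ge\ E_{\pi'}[F_z-F_{z\wedge z'}]\ \ge\ 0 .$$
So $y\vee y'$ is optimal by (3). Its entries lie in $S(\pi')$, so all $n$ actions are active.

Let $f$ be the density of $\rho$ given action $k$ under $(\pi,y)$, and let $\hat f$ be that under $(\pi',y\vee y')$. Both ends of the support move weakly up from $f$ to $\hat f$. On any overlap, $\hat f/f$ strictly increases, by Lemma 1. So $\hat f-f$ changes sign exactly once, from negative to positive, say at $c$. Hence $r_k-q_k=\int(\rho-c)(\hat f-f)\,d\rho>0$. □

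**Step 4 (Strictness)** *If $y_k'\le y_k$, then $y_k$ is idle.*

*Proof:* Here $y_k$ is the $k$th entry of both $y$ and $y\vee y'$. So $q_k<r_k<y_k<q_{k+1}<r_{k+1}$. Subtracting the indifference conditions of Lemma 2 for these two optimal rules yields
$$(\tau_{r_k}-\tau_{q_k})(y_k)=(\tau_{r_{k+1}}-\tau_{q_{k+1}})(y_k).$$
By (2), the left side is nonnegative and the right side nonpositive, so both vanish. For $j=k,k+1$, the affine function $\tau_{r_j}-\tau_{q_j}$ has a second zero in $[q_j,r_j]$, and so it vanishes identically. Thus $v$ is affine on $[q_j,r_j]$. By Lemma 3(a), $q_k$ and $q_{k+1}$ lie in cascade sets. By Lemma 3(c), they lie in the same one. □

To finish part (a), suppose that $y_k'\le y_k$. Then $y_k$ is idle by Step 4. Swapping the names of the states preserves LC and reverses the order of all beliefs, so Step 4 also shows that $y_k'$ is idle. And whenever both are idle, $y_k=y_k'$ by (4).

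For part (b), the continuation beliefs average to $\pi$, so $q_k\le\pi\le q_{k+1}$ for some $k$. This $y_k$ is not idle, because cascade sets are intervals and $\pi\in M$. □

### 3.2 Two Actions and Multiple Actions

SS do not assume a common action order. They assume instead that on a neighbourhood, which we may take to be an interval, the optimal rule is unique and has a fixed set of active actions (their A-1 and A-1′). With two actions, the second requirement is automatic on $M$.

**Corollary 1 (Unique Optimal Rules)** *Assume LC and $0<\delta<1$. Suppose that on an interval $N\subseteq M$ the optimal rule is unique and has a fixed set of active actions. Then Proposition 1 applies to all $\pi<\pi'$ in $N$. So $y(\pi)\le y(\pi')$ and $y(\pi)\ne y(\pi')$. With two actions, the threshold strictly increases on $N$.*

*Proof:* For each ordering of the active actions, consider the set of $\pi\in N$ at which some rule with that ordering is optimal, empty cells allowed. This set is closed in $N$, by the compactness and continuity noted in the proof of Lemma 2. By hypothesis, these finitely many sets partition $N$. As $N$ is connected, one of them is all of $N$. □

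Under standard conditions, every threshold strictly rises.

**Corollary 2 (No Idle Thresholds)** *In Proposition 1, $y_k<y_k'$ for all $k$ if either*

*(a) private beliefs are unbounded, meaning $I=\mathbb R$; or*

*(b) each active action is myopically optimal at some belief, and the action order is natural, meaning that the slope of $u_k$ increases in $k$.*

*Proof:* Suppose that $y_k$ is idle, with cascade set $J_b$. In case (a), Lemma 3(b) makes $b$ myopically optimal at all beliefs. Then $v=u_b$ and $M$ is empty, a contradiction.

In case (b), $y_k$ is interior to $J_b$, so $u_a(y_k)<u_b(y_k)$ for all $a\ne b$. By (4), $b\notin\{k,k+1\}$ and $u_k(y_k)=u_{k+1}(y_k)<u_b(y_k)$. Action $b$ is active, for otherwise the line $\ell_b=u_b$ would give it a higher index than $k$ near $y_k$, contrary to Lemma 2. If $b>k+1$, then action $k+1$ is myopically beaten by $k$ on $[0,y_k)$ and by $b$ on $[y_k,1]$. If $b<k$, then action $k$ is likewise beaten everywhere. Either contradicts (b). □

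**The Scope of Strictness.** Corollary 1 contains Proposition 2 of SS. It also gives their Proposition 3, with strict increase read in the vector order, and without their smoothness and Hessian assumptions A-3 and A-4.

Their proof of Proposition 3 ends by asserting that every coordinate rises, but it does not consider idle thresholds. The criterion in Proposition 1(a) is necessary and sufficient, so it yields that coordinatewise conclusion in every instance where it is true. The appendix shows that the exception does occur under their log-concavity assumption A-2. I have not verified A-1′, A-3 and A-4 in that example, and I leave open whether these conditions on the solution happen to exclude idle thresholds.

## 4 CONCLUSION

Contrarianism follows from revealed preference once the planner may choose tangents separately from thresholds. An optimal plan beats each lower plan on every upper tail, and log-concavity ensures that a higher public belief shifts weight towards those tails. A threshold fails to rise only when the information it conveys is of no use to successors.

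Several ingredients are borrowed, though all are proved above. The indices, the tangent comparison (2), the likelihood ratio property and the monotonicity of continuation beliefs come from SS. Lemma 3 condenses ideas in their Lemma 8 and Claim 10. Treating cell boundaries and representative points as separate variables goes back to Lloyd (1982), and Lyu, Suen, and Zhang (2024) also work with piecewise tangent minorants. Comparing two optima through their maximum and minimum is the method of Topkis (1978), which Tian (2022) applies to interval partitions. The passage from upper tails to likelihood ratio shifts is familiar from Quah and Strulovici (2009). What this paper adds is the derivative-free argument on chains in Steps 1 and 2, and the exact criterion for strictness.

## A APPENDIX: AN IDLE THRESHOLD

Let the private belief $\sigma=e^\Lambda/(1+e^\Lambda)$ have density $32\sigma/9$ on $(0,3/4)$, which has mean $1/2$ as required. Then $\phi(\Lambda)\propto e^{2\Lambda}/(1+e^\Lambda)^3$ is strictly log-concave on $(-\infty,\log3)$, and $S(\pi)=(0,3\pi/(1+2\pi))$. For $0<\delta,\varepsilon<1/4$, take the payoffs
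$$u_1=-\varepsilon-6\rho/\varepsilon,\qquad u_2=-2\varepsilon-3\rho/\varepsilon,\qquad u_3=0,\qquad u_4=2\rho-1 .$$
Actions 1 and 2 are dominated, which SS allow. Their payoffs cross at $y^*=\varepsilon^2/3$.

**Claim 1 (A Constant Threshold)** *For small enough $\delta$, and then small enough $\varepsilon$, every optimal rule at every $\pi$ near $1/2$ has action order $1,2,3,4$ and first threshold $y^*$.*

*Proof:* We have $\max(0,2\rho-1)\le v(\rho)\le\rho$. So tangents have slopes in $[0,2]$ and values in $[-1,1]$, and $-2q\le\tau_q(\rho)\le\rho$. Make each optimal rule into an optimal plan, giving inactive actions the zero line.

First, $v=0$ on $[0,\varepsilon/3]$. Indeed, at such a public belief all posteriors are below $\varepsilon$. At these posteriors all lines lie in $[-2\varepsilon,\varepsilon]$, while every action except 3 pays at most $-\varepsilon$. As $3\delta<1-\delta$, only action 3 is active.

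Second, at any public belief, action 1 or 2 can have the highest index only where $3(1-\delta)\rho/\varepsilon\le2\delta$. This forces $\rho<\varepsilon/3$. So their lines are zero, and $w_1(y^*)=w_2(y^*)=-3(1-\delta)\varepsilon$.

Third, $w_3$ and $w_4$ cross within $2\delta$ of $1/2$. So as $\delta,\varepsilon\to0$ and $\pi\to1/2$, both actions are active, and $q_3\to E_{1/2}[\rho\mid\rho<1/2]=1/3$. We may thus assume $q_3>0.3$. Put $\eta=E_{0.3}[\max(0,2\rho-1)]>0$. Then $v(q_3)\ge v(0.3)\ge(1-\delta)\eta$. Also $v(1/4)\le\delta/4$, since no payoff is positive on $S(1/4)=(0,1/2)$. So the slope of $\tau_{q_3}$ is at least $(1-\delta)\eta-\delta/4$, and for small $\delta$,
$$\tau_{q_3}(0)\le\frac\delta4-\frac14\Big[(1-\delta)\eta-\frac\delta4\Big]<-\frac\eta8 .$$

Fix such a $\delta$. Then
$$w_3(y^*)\le\delta(2y^*-\eta/8)\qquad\text{and}\qquad w_4(y^*)\le(1-\delta)(2y^*-1)+\delta y^* .$$
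For small $\varepsilon$, both bounds are below $-3(1-\delta)\varepsilon$. By Lemma 2, action 1 is taken just below $y^*$ and action 2 just above it. The slopes of $w_1,\dots,w_4$ increase, which gives the stated order. □

These public beliefs lie in $M$ by Lemma 3(b). So the exception in Proposition 1(a) cannot be removed.

## References

Banerjee, A. V. (1992): "A Simple Model of Herd Behavior," *Quarterly Journal of Economics*, 107, 797–817.

Bikhchandani, S., D. Hirshleifer, and I. Welch (1992): "A Theory of Fads, Fashion, Custom, and Cultural Change as Informational Cascades," *Journal of Political Economy*, 100, 992–1026.

Lloyd, S. P. (1982): "Least Squares Quantization in PCM," *IEEE Transactions on Information Theory*, 28, 129–137.

Lyu, Q., W. Suen, and Y. Zhang (2024): "Coarse Information Design," arXiv:2305.18020.

Quah, J. K.-H., and B. Strulovici (2009): "Comparative Statics, Informativeness, and the Interval Dominance Order," *Econometrica*, 77, 1949–1992.

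Smith, L., and P. N. Sørensen (2005): "Informational Herding and Optimal Experimentation," Discussion Paper 05-13, Department of Economics, University of Copenhagen.

Smith, L., P. N. Sørensen, and J. Tian (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.

Tian, J. (2022): "Optimal Interval Division," *Economic Journal*, 132, 424–435.

Topkis, D. M. (1978): "Minimizing a Submodular Function on a Lattice," *Operations Research*, 26, 305–321.
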